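\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\newtheorem*{conjecture*}{Conjecture}

\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Ind}{\mathbf{I}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Regular signed 2-SAT on arbitrary graphs]{On the satisfiability of random regular signed 2-SAT formulas on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In regular signed 2-SAT, the variables range over a linearly ordered set $V$, and a clause is a disjunction of two inequalities ``$\xx\le a$'' or ``$\xx\ge a$''. For $V=[0,1]$, Laus and Theis proved that a uniformly random formula with $n$ variables and $m$ clauses has its threshold at $m/n=2$.

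We let an arbitrary loopless multigraph prescribe the variables in each clause, and draw only the inequalities at random. For $V=[0,1]$, the extremal ratio is exactly $5/2$. At any fixed larger ratio, every graph gives an exponentially small probability of satisfiability. At any fixed smaller ratio, some graphs give a probability tending to one. For $v$ truth values we prove the upper bound $5/2-2/v$, which is exact for $v=2$ and $v=4$, and within $1/(2v)$ of the truth otherwise.

These results come from a two-sided comparison with percolation which holds on every graph. It also shows that the uniformly random formula has its threshold at $2-2/v$, disproving a conjecture of Laus and Theis.
\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be a linearly ordered set of \textit{truth values}. We take either $V=\{0,\dots,v-1\}$ for an integer $v\ge2$, or $V=[0,1]$, in which case we write $v=\infty$ and $1/v=0$. A \textit{literal} is an inequality ``$\xx\le a$'' or ``$\xx\ge a$'' with $a\in V$, and its \textit{sign} is the set of values satisfying it. A \textit{regular signed $k$-SAT} (\textit{$k$-rSAT}) formula is a conjunction of clauses, each a disjunction of $k$ literals. Classical $k$-SAT is the case $v=2$. For the background in many-valued logic, see \cite{BHM,BMCFG}.

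For finite $v$, a \textit{random sign} is chosen uniformly from the $2(v-1)$ signs different from $V$. For $v=\infty$, it is $[0,a]$ or $[a,1]$ with equal probability, where $a$ is uniform in $[0,1]$. We abbreviate ``with probability tending to one as $n\to\infty$'' by a.a.s.

Laus and Theis \cite{LT} obtained two kinds of bounds for random formulas with $n$ variables and $m=cn$ clauses. The first is a first moment bound which does not depend on $v$. For $k=2$, it gives unsatisfiability when $c$ exceeds about $12.7$. Its proof conditions on where the variables occur, and it involves this placement only through the product of the numbers of occurrences. By the inequality of arithmetic and geometric means, it therefore applies to \emph{every} placement. The second is the exact threshold $c=2$ for $k=2$ and $v=\infty$. Its proof, which adapts that of Chv\'atal and Reed \cite{CR}, needs the variables to be placed uniformly at random.

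This paper asks how far the first bound can be lowered, for $k=2$, if it is to remain valid for every placement. By a \textit{graph} we always mean a finite loopless multigraph; two parallel edges form a cycle. Given a graph $G$, the formula $F(G,v)$ has one variable for each vertex and one clause for each edge, and the two literals of each clause have random signs, all independent. We put
\[
p(G,v):=\Prb[F(G,v)\text{ is satisfiable}].
\]

For classical SAT, formulas with prescribed variables and random signs have been studied in connection with refutation algorithms \cite{Fe}, and Karve and Hirani \cite{KH} characterized the simple graphs with $p(G,2)<1$. Very precise results on classical 2-SAT are available when the graph is itself random, either uniformly \cite{DPR,Ra} or with prescribed degrees \cite{CFS}. For arbitrary graphs, we know of no published density bound beyond the first moment. Such a graph need not expand, and may have many short cycles, so the usual second moment count of contradictory subformulas is not available.

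\subsection*{Our contributions.}
Throughout the paper, let
\[
\rho:=4-\frac4v,\qquad
\kappa:=\frac{\rho+1}{2}=\frac52-\frac2v,\qquad
\kappa':=\frac12\Bigl(\rho+\frac{\rho}{\lceil\rho\rceil}\Bigr).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $v\in\{2,3,\dots,\infty\}$, $n\ge2$ and $0<\eps\le1/2$.
\begin{enumerate}[(a)]
\item Every graph $G$ with $n$ vertices and at least $(\kappa+\eps)n$ edges satisfies
\[ p(G,v)\le\exp(-\eps^Cn). \]
\item For every $m\le(\kappa'-\eps)n$, some graph $G$ with $n$ vertices and $m$ edges satisfies
\[ p(G,v)\ge1-\frac{C}{\eps^3n}. \]
\end{enumerate}
\end{theorem}

For $v=\infty$ we have $\kappa=\kappa'=5/2$. So the constant $12.7$ can be replaced by $5/2$, and by nothing smaller. The two parts also meet for $v=4$, at $2$, and for $v=2$, at $3/2$. For all other $v$ we have $0<\kappa-\kappa'\le1/(2v)$.

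Both parts rest on a comparison with percolation. Call the half-edges of $G$ \textit{slots}; each of them holds one literal. Give the vertices independent weights $A_j$, such that
\[
1/A_j\text{ is uniform on the interval }[2-2/v,\,2].
\]
Given the weights, \textit{mark} each slot at $j$ independently with probability $A_j$. An edge is \textit{open} if both its slots are marked, and $G_v$ is the spanning subgraph of open edges. For $v=\infty$ all weights equal $1/2$, so $G_\infty$ is ordinary bond percolation with parameter $1/4$.

A \textit{pseudoforest} is a graph all of whose components are trees or unicyclic. Let $u(H)$ be the number of unicyclic components of a graph $H$.

\begin{theorem}\label{thm:perc}
For every graph $G$ and every $v\in\{2,3,\dots,\infty\}$,
\[
\Prb[G_v\text{ is a pseudoforest}]\;\le\;p(G,v)\;\le\;
\Exp\Bigl(2^{u(G_v)}\Ind[G_v\text{ is a pseudoforest}]\Bigr).
\]
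\end{theorem}

Theorem~\ref{thm:perc} also settles the uniform model of \cite{LT} for $k=2$. That model, $F_2(n,m,v)$, is $F(G,v)$ where $G$ has $m$ independent, uniformly random edges on $n$ vertices.

\begin{corollary}\label{cor:uniform}
For fixed $v$ and $c$, the formula $F_2(n,\lfloor cn\rfloor,v)$ is a.a.s.\ satisfiable if $c<2-2/v$, and a.a.s.\ unsatisfiable if $c>2-2/v$.
\end{corollary}

The cases $v=2$ and $v=\infty$ are in \cite{CR} and \cite{LT}. For $v=2^\lambda+1$, Laus and Theis conjectured the value $2-2^{-\lambda}$. By the corollary, this is too large for every finite $\lambda\ge1$.

Two of our tools have close precedents. First, the upper bound in Theorem~\ref{thm:perc} is the expected number of clusters of solutions, which we compute as an Euler characteristic. Counting clusters in this way is an idea of Kroc, Sabharwal and Selman \cite{KSS}. That the count is exact for 2-SAT (Lemma~\ref{lem:euler}) is known, and amounts to the Euler relation for median graphs \cite{Sk}. What we add is the identification of its mean with a percolation quantity.

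Second, we need percolation on a graph of given average degree to have many cycles. Nelson \cite{Ne}, extending work of Decreusefond and Z\'emor \cite{DZ}, showed that in a large simple graph of average degree $d>2$, bond percolation above $1/(d-1)$ is likely to contain a cycle. For large $d$, a linear bound on the cycle rank is proved in \cite{LC}. We need the exact constant at small degrees, and obtain it from a differential inequality (Lemma~\ref{lem:rank}).

\subsection*{Organization of the paper.}
Section~\ref{sec:basics} sets up a common language for formulas and markings. Theorem~\ref{thm:perc} is proved in Section~\ref{sec:perc}. Section~\ref{sec:cycles} has two estimates for the cycles of $G_v$. Sections \ref{sec:a} and~\ref{sec:b} contain the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}. We end with some open problems.

\section{Basics about 2-\textnormal{r}SAT on a graph}\label{sec:basics}

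Deleting an edge or a vertex cannot decrease $p(G,v)$. Neither can \textit{splitting} a vertex, that is, distributing its slots over several new vertices.

\subsection*{The weights}
Let $A$ be distributed like the weights $A_j$. For finite $v$, it has density $v/(2a^2)$ on $[1/2,\alpha]$, where
\[
\alpha:=\frac{v}{2(v-1)}.
\]
Hence, for every $v$ including $\infty$,
\begin{equation}\label{eq:A2}
\Exp A^2=1/\rho\in[1/4,1/2].
\end{equation}
The distribution of $A$ is chosen to make the next lemma true.

\begin{lemma}\label{lem:local}
For every $r\ge0$, the probability that $r$ independent random signs have a common value equals the probability that at most one of $r$ given slots at a vertex is marked.
\end{lemma}

\begin{proof}
Let $v=\infty$, and order the literals by their right hand sides. There is a common value exactly when all ``$\ge$'' precede all ``$\le$''. So both probabilities are $(r+1)2^{-r}$.

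Let $v$ be finite, and put $f(a):=(1-a)^r$. The intersection of the signs is an interval. The number of its elements, minus the number of pairs of consecutive values in it, is $1$ if it is nonempty and $0$ otherwise. A random sign contains a given value with probability $1/2$, and a given consecutive pair with probability $1-\alpha$. So the first probability is $vf(1/2)-(v-1)f(\alpha)$. The second is
\[
\Exp\bigl(f(A)-Af'(A)\bigr)=\frac v2\Bigl[-\frac{f(a)}a\Bigr]_{1/2}^{\alpha}=vf(1/2)-(v-1)f(\alpha).\qedhere
\]
\end{proof}

\subsection*{Conflict systems}
Let $G$ have $m$ edges. A \textit{conflict system} on $G$ declares some pairs of slots to be in conflict, where the two slots of each such pair are at the same vertex. A \textit{selection} picks one slot from every edge. Let $\Omega\subseteq\{0,1\}^m$ be the set of conflict-free selections. It is closed under taking the coordinatewise majority of three members, because any two slots picked by the majority are both picked by one of the three.

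A formula defines a conflict system, in which two slots at a vertex conflict if their signs are disjoint. Pairwise intersecting intervals have a common point, so the formula is satisfiable if and only if $\Omega\neq\emptyset$. (On the role of this Helly property, see \cite{CCHS}.) A marking also defines a conflict system, in which two slots at a vertex conflict if both are marked.

For any conflict system, let
\begin{equation}\label{eq:chi}
\chi:=\sum_W(-1)^{|W|-m},
\end{equation}
where $W$ runs over the conflict-free sets of slots containing at least one slot of every edge.

\begin{lemma}\label{lem:euler}
The number $\chi$ equals the number of connected components of the subgraph of the hypercube induced by $\Omega$.
\end{lemma}

\begin{proof}
If $W$ meets every edge, the selections contained in $W$ form a subcube of dimension $|W|-m$. Conflicting slots belong to different edges, so $W$ is conflict-free exactly when this subcube lies in $\Omega$. It suffices to show that the subcubes inside one component $K$ contribute $1$.

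Relabel the coordinates' values so that $0\in K$. Then $\Omega$ is closed under the coordinatewise minimum $x\wedge y$, which is the majority of $x$, $y$ and $0$. For $x\in K$, let $I(x)$ be the set of coordinates $i$ with $x_i=1$ and $x-e_i\in\Omega$. By closure under $\wedge$, the subcubes in $\Omega$ with top vertex $x$ correspond to the subsets of $I(x)$. They contribute $1$ if $I(x)=\emptyset$, and $0$ otherwise.

We have $I(0)=\emptyset$. For $x\neq0$, take a path $x=y_0,y_1,\dots,y_t=0$ in $K$. The first term of the sequence $x\wedge y_0,x\wedge y_1,\dots$ that differs from $x$ has the form $x-e_i$. So $I(x)\ne\emptyset$.
\end{proof}

\begin{lemma}\label{lem:marks}
For the conflict system of a marking, $\chi=2^{u(G_v)}$ if $G_v$ is a pseudoforest, and $\chi=0$ otherwise. In particular, $\Omega\ne\emptyset$ if and only if $G_v$ is a pseudoforest.
\end{lemma}

\begin{proof}
Suppose an edge has slots $s,s'$ with $s$ unmarked. The terms of \eqref{eq:chi} with $s'\in W$ cancel in pairs, by adding or removing $s$. The remaining terms give the value of $\chi$ without this edge. So we may delete all edges which are not open.

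Now $W$ is conflict-free if and only if it has at most one slot at each vertex, and $\chi$ factors over the components of $G_v$. A component with more edges than vertices admits no $W$. A unicyclic component admits two, both counted with a plus sign. A tree on $t$ vertices admits $t$ sets of size $t-1$, one for each omitted vertex, and $t-1$ sets of size $t$, one for each edge taken with both slots. Its factor is therefore $1$. The last assertion follows from Lemma~\ref{lem:euler}.
\end{proof}

\section{Proof of Theorem~\ref{thm:perc}}\label{sec:perc}

\subsection*{The upper bound}
Both for the random formula and for the random marking, the conflicts at different vertices are independent. By Lemma~\ref{lem:local}, a given set $W$ is conflict-free with the same probability in the two models. So $\Exp\chi$ is the same in both. For the formula, $p(G,v)\le\Exp\chi$ by Lemma~\ref{lem:euler}. For the marking, $\chi$ is given by Lemma~\ref{lem:marks}.

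\subsection*{The lower bound}
We turn the formula into the marking in two stages, neither of which increases $\Prb[\Omega\neq\emptyset]$.

The first stage is a standard uncrossing. Fix all signs but one. For $S\subseteq V$, let $\varphi(S)$ be the indicator that the formula is satisfiable when the remaining literal is ``$\xx\in S$''. Then $\varphi(S\cup S')=\max(\varphi(S),\varphi(S'))$ and $\varphi(S\cap S')\le\min(\varphi(S),\varphi(S'))$. Consequently,
\[
\varphi(\{x\mid x\le a\})+\varphi(\{x\mid x\ge a\})\ge\varphi(V)+\varphi(\{a\}).
\]
Apply this for all $a$ other than the two end points of $V$, in one slot after another. We arrive at a formula with independent signs, each equal to $V$ or to a singleton. Such signs still have the Helly property.

For $v=\infty$, each sign is now a uniformly random singleton with probability $1/2$, and the singletons are almost surely distinct. The conflict system is distributed like that of the marking, and we are done.

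For finite $v$, the conflicts at each vertex follow rule (I) below. We compare it with rule~(II). In both rules, each slot is first declared \textit{active} independently with probability $\alpha$, and only active slots can be in conflict.
\begin{enumerate}[(I)]
\item Each active slot gets one of $v$ colours, uniformly and independently. Slots of different colours conflict.
\item A number $t\in[0,1/v]$ is drawn with density $(v-1)/(1-t)^2$. Each active slot is marked independently with probability $1-t$. Marked slots conflict.
\end{enumerate}
Since $\alpha(1-t)$ is distributed like $A$, rule (II) produces our marking. The second stage replaces (I) by (II) at one vertex after another. By Lemma~\ref{lem:marks}, the following lemma completes the proof.

\begin{lemma}
Fix arbitrary conflicts at all vertices other than $j$, and fix the set $D$ of active slots at $j$. Then $\Prb[\Omega\ne\emptyset]$ is at least as large under rule {\rm(I)} at $j$ as under rule {\rm(II)}.
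\end{lemma}

\begin{proof}
Let $\Omega'$ be the set of selections which have no conflict outside $j$. We may assume that $\Omega'\neq\emptyset$. Call a subset of $D$ \textit{unavoidable} if every member of $\Omega'$ picks a slot from it. Let $\Gamma$ be the family of minimal unavoidable sets. We may assume that $\Gamma\ne\emptyset$, since otherwise both probabilities are $1$.

Every $S\in\Gamma$ has one or two elements. Indeed, suppose it had three distinct elements $s_1,s_2,s_3$. For each $i$, some member of $\Omega'$ avoids $S\setminus\{s_i\}$, and the majority of these three members would avoid $S$.

Call $B\subseteq D$ \textit{good} if it meets every member of $\Gamma$. This means that some member of $\Omega'$ picks no slot of $D\setminus B$. Under (I), let $X$ be the number of good colour classes. Under (II), let $B$ be the set of unmarked slots in $D$. Put $Y:=1$ if $B$ is good, and otherwise let $Y$ be the number of $s\in D\setminus B$ for which $B\cup\{s\}$ is good. We must show that $\Prb[X\ge1]\ge\Prb[Y\ge1]$.

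Let $g(t)$ be the probability that a subset containing each element of $D$ independently with probability $t$ is good. Then $g(0)=0$. Since $g'(t)$ is the expected number of pivotal elements, $\Exp(Y\mid t)=g(t)+(1-t)g'(t)$. Therefore
\[
\Exp Y=(v-1)\Bigl[\frac{g(t)}{1-t}\Bigr]_0^{1/v}=v\,g(1/v)=\Exp X.
\]
As the members of $\Gamma$ have size at most two, both $X$ and $Y$ are at most $2$. So it remains to prove that $\Prb[X=2]\le\Prb[Y=2]$.

Two disjoint good sets can exist only if $\Gamma$ is the edge set of a simple bipartite graph. Suppose this graph, without isolated vertices, has $b$ vertices and $q$ components, so that $b\ge2q$. We have $X=2$ exactly when it is properly coloured using just two of the colours. Hence
\[
\Prb[X=2]=\binom v2 2^qv^{-b}=(v-1)\,2^{q-1}v^{1-b}.
\]

On the other hand, $Y=2$ whenever the marked slots span exactly one edge of $\Gamma$. For a given edge, this happens if its two ends are the only marked slots in its component, and every other component has at most one marked slot. Since $1-t\ge t$, a component with $b'\ge2$ vertices has at most one marked slot with probability at least $(b'+1)t^{b'}\ge3t^{b'}$. There are at least $b-q$ edges, and so
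\[
\Prb[Y=2]\ge(b-q)\int_0^{1/v}(1-t)^2\,3^{q-1}t^{b-2}\,\frac{v-1}{(1-t)^2}\,dt
=\frac{b-q}{b-1}\,(v-1)\,3^{q-1}v^{1-b}.
\]
Finally, $(b-1)/(b-q)\le(2q-1)/q\le(3/2)^{q-1}$ for every integer $q\ge1$.
\end{proof}

\section{Cycles in the open subgraph}\label{sec:cycles}

The \textit{cycle rank} $\beta(H)$ of a graph is its number of edges, minus its number of vertices, plus its number of components. In a pseudoforest, $\beta=u$. We show that $\beta(G_v)$ is large when $G$ is dense, and that $u(G_v)$ is small when $G$ has large girth.

Let $x_G(s)$ be the expected cycle rank of the subgraph induced by a random set which contains each vertex independently with probability $s$. This polynomial is nonnegative and nondecreasing on $[0,1]$.

\begin{lemma}\label{lem:site}
For every graph $G$, we have $\Exp\beta(G_v)\ge x_G(1/\rho)$.
\end{lemma}

\begin{proof}
At one vertex $j$ after another, change the marking rule to the following: with probability $1/\rho$ mark all slots, and otherwise none. At the end, the expected cycle rank of the open subgraph is $x_G(1/\rho)$. We check that no step increases it.

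Fix the marks outside $j$, and let $H$ be the open subgraph of $G-j$. Consider the slots at $j$ whose opposite slot is marked, and group them by the component of $H$ to which they lead. A group with $M$ marked slots adds $\max(M-1,0)$ to $\beta(H)$. List the slots of a group of size $b$ in any order. Then $\max(M-1,0)$ is at least the number of consecutive pairs which are both marked. Under the old rule, this number has mean $(b-1)/\rho$, by \eqref{eq:A2}. Under the new rule, $\max(M-1,0)$ has exactly this mean.
\end{proof}

The \textit{surplus} of a graph with $n$ vertices and $m$ edges is $m-\kappa n$.

\begin{lemma}\label{lem:rank}
Let $G$ have $n$ vertices and $m$ edges, and let $x=x_G$. For $0<s<1$,
\begin{equation}\label{eq:ode}
(1-s)^2x''+4(1-s)x'+4x\;\ge\;2(1+s)\Bigl(m-\frac{1+s}{2s}\,n\Bigr).
\end{equation}
If $G$ has surplus $S>0$, then $x(1/\rho)\ge c_0S^3/m^2$, where $c_0>0$ is an absolute constant.
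\end{lemma}

\begin{proof}
For a nonempty connected vertex set $T$, let $N(T)$ be its set of neighbours outside $T$. The probability that $T$ is a component of the random induced subgraph is $P_T:=s^{|T|}(1-s)^{|N(T)|}$. So the expected number of components is
\begin{equation}\label{eq:tau}
\tau:=\sum_TP_T=sn-s^2m+x.
\end{equation}
We have $\sum_TP_T|T|=sn$. Counting the edges with exactly one end in the random set gives $\sum_TP_T|N(T)|\le2s(1-s)m$. With $y_T:=|T|/s-|N(T)|/(1-s)$, we get $\tau'=\sum_TP_Ty_T$ and
\[
\tau''=\sum_TP_T\Bigl(y_T^2-\frac{|T|}{s^2}-\frac{|N(T)|}{(1-s)^2}\Bigr)
\ge\sum_TP_Ty_T^2-\frac ns-\frac{2sm}{1-s}.
\]
Since $\sum_TP_T\bigl((1-s)y_T+2\bigr)^2\ge0$, it follows that
\[
(1-s)^2\tau''+4(1-s)\tau'+4\tau\ge-\frac{(1-s)^2}{s}\,n-2s(1-s)m.
\]
The operator on the left maps $sn-s^2m$ to $4n-(2+4s-2s^2)m$. Inserting \eqref{eq:tau} gives \eqref{eq:ode}.

For the second statement, let $\sigma:=1/\rho$ and $h:=S/(16m)\le1/16$. Note that $\kappa=(1+\sigma)/(2\sigma)$ and $n\le2m/3$. For $s\in[\sigma-h,\sigma]$, we have $s\ge3/16$, and so
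\[
\Bigl(\frac{1+s}{2s}-\kappa\Bigr)n=\frac{\sigma-s}{2s\sigma}\,n\le\frac{32h}{3}\cdot\frac{2m}3\le\frac S2.
\]
Thus the right hand side of \eqref{eq:ode} is at least $S$ on this interval. Multiply \eqref{eq:ode} by $\psi(s):=(s-\sigma+h)^2(\sigma-s)^2$ and integrate by parts. There are no boundary terms, and $\psi,\psi',\psi''$ are all $O(h^2)$. We obtain
\[
\frac{Sh^5}{30}\le\int_{\sigma-h}^{\sigma}x\cdot\Bigl(\bigl((1-s)^2\psi\bigr)''-4\bigl((1-s)\psi\bigr)'+4\psi\Bigr)\,ds\le O(h^3)\,x(\sigma).\qedhere
\]
\end{proof}

The marks at different vertices are independent. Changing those at a vertex $j$ of degree $d_j$ changes $\beta(G_v)$ by at most $d_j$. The bounded differences inequality \cite{McD} therefore gives, for all $\lambda\ge0$,
\begin{equation}\label{eq:mcd}
\Exp e^{-\lambda\beta(G_v)}\le\exp\Bigl(-\lambda\Exp\beta(G_v)+\frac{\lambda^2}{8}\sum_jd_j^2\Bigr).
\end{equation}

\begin{lemma}\label{lem:uni}
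Let $r\ge3$ and $K\ge1$ be integers. If $G$ has $n$ vertices and no cycle of length at most $2r$, then
\[
\Exp16^{u(G_v)}\le\exp\bigl(3n/K+30K^22^{-r}n\bigr).
\]
\end{lemma}

\begin{proof}
Explore the components of $G_v$ one after another, each by breadth-first search, layer by layer. To process a layer, reveal the marks of all slots at its vertices, and, for each marked one, the mark of the opposite slot. This determines the next layer.

At every stage, all revealed slots at an undiscovered vertex are unmarked. Given the history, the marks at different undiscovered vertices are independent. If $b$ slots have been revealed at such a vertex, two given further slots there are both marked with probability
\begin{equation}\label{eq:half}
\frac{\Exp\bigl(A^2(1-A)^b\bigr)}{\Exp\bigl((1-A)^b\bigr)}\le\Exp A^2\le\frac12,
\end{equation}
because $a^2$ is increasing and $(1-a)^b$ is nonincreasing.

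Suppose the current component is unicyclic and has at most $K$ vertices. Its cycle has length more than $2r$. Look at the arc of the cycle farthest from the starting vertex. We find two distinct vertices $w,w'$ in the same layer, joined by an open path of length $r-1$ or $r$ whose inner vertices all belong to later layers.

For any pair $w,w'$, the girth assumption allows at most one path of length at most $r$ between them in $G$. Consider the moment when a layer containing $w$ and $w'$ has just been determined. If this path has length $r-1$ or $r$ and its inner vertices are undiscovered, then by \eqref{eq:half} it is open with conditional probability at most $2^{2-r}$. As long as at most $K$ vertices of the component have been discovered, at most $\binom K2$ pairs arise in total.

So, given the exploration of the earlier components, the current one is unicyclic of size at most $K$ with probability at most $\eta:=K^22^{1-r}$. There are at most $n$ components, and at most $n/K$ of them have more than $K$ vertices. Hence $\Exp16^{u(G_v)}\le16^{n/K}(1+15\eta)^n$.
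\end{proof}

\section{Proof of Theorem~\ref{thm:main}\textnormal{(a)}}\label{sec:a}

We show that a dense graph either has many small subgraphs which can cause a contradiction, or can be reduced to a dense graph of large girth. An \textit{obstruction} is a connected graph containing two edge-disjoint cycles. Obstructions support the familiar contradictory formulas of \cite{CR,LT,KH}.

\begin{lemma}\label{lem:obs}
\leavevmode
\begin{enumerate}[(a)]
\item If $H$ is an obstruction with at most $L$ edges, then $p(H,v)\le1-16^{-L}$.
\item A connected graph with $b$ vertices and at least $b+4$ edges is an obstruction.
\item A connected graph with minimum degree at least $2$ and maximum degree at least $4$ is an obstruction.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(a).} Let $\theta:=\lceil(v-1)/2\rceil$ for finite $v$, and $\theta:=1/2$ for $v=\infty$. Call a sign \textit{low} if all its values are less than $\theta$, and \textit{high} if all are at least $\theta$. Each kind has probability at least $1/4$.

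Take edge-disjoint cycles $Z,Z'$ and a shortest path $Q$ between them, possibly trivial, from $w\in Z$ to $w'\in Z'$. View $Z$ and $Z'$ as closed walks starting at $w$ and $w'$. At each inner vertex of each of the three walks, require the entering slot to be low and the leaving slot to be high. On each nontrivial walk, falsity of the first literal then forces truth of the last.

Require both end slots of $Z$ to be low, and both end slots of $Z'$ to be high. This forces $\xx_w<\theta\le\xx_{w'}$, which is a contradiction if $Q$ is trivial. Otherwise, we get a contradiction by requiring the first slot of $Q$ to be high and the last to be low. We have imposed one condition on each of at most $2L$ slots.

\textit{(b).} This is a theorem of Erd\H{o}s and P\'osa \cite{EP}. (The case of multigraphs reduces to that of simple graphs by subdividing the edges.)

\textit{(c).} Let $w$ have degree at least $4$ in the graph $H$. For each component $K$ of $H-w$, the subgraph induced by $K$ and $w$ has at most one vertex of degree less than $2$, so it contains a cycle. This settles the case of two or more components. If $H-w$ is connected, take four edges at $w$, and pair up their other ends by two paths in $H-w$ of minimum total length. The paths are edge-disjoint, since otherwise another pairing would be shorter. Each closes to a cycle through $w$.
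\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
All constants in this proof are absolute. By enlarging $C$, we may assume that $\eps$ is smaller than a suitable constant. Let
\[
\Delta:=\lceil60/\eps\rceil,\qquad r:=\lceil25\log_2(1/\eps)\rceil,\qquad L:=10r+5.
\]
We modify $G$ by deletions and splittings, which cannot decrease $p(G,v)$. The letter $n$ continues to denote the original number of vertices.

\textit{Bounding the degrees.} Keep only $\lceil(\kappa+\eps)n\rceil\le3n$ edges. Split each vertex of degree $d>\Delta$ into $\lceil d/\Delta\rceil$ vertices of degree at most $\Delta$. This adds at most $6n/\Delta\le\eps n/10$ vertices. The new graph has at most $2n$ vertices, and surplus at least $3\eps n/4$.

\textit{Removing small obstructions.} Take a maximal family of edge-disjoint obstructions with at most $L$ edges each. If it has at least $\eps n/(4L)$ members, then by independence and Lemma~\ref{lem:obs}(a),
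\[
p(G,v)\le\exp\bigl(-16^{-L}\eps n/(4L)\bigr).
\]
This suffices, because $L=O(\log(1/\eps))$. Otherwise, delete the edges of all members. The remaining graph has surplus at least $\eps n/2$, and contains no obstruction with at most $L$ edges.

Among its subgraphs of maximum surplus, let $H$ be one with the fewest vertices. Deleting a nonempty vertex set $U$ from $H$ strictly decreases the surplus. Hence
\begin{equation}\label{eq:meet}
U\text{ meets more than }\kappa|U|\ge\tfrac32|U|\text{ edges of }H.
\end{equation}

\textit{Growth of balls.} Let $B_i$ be the ball of radius $i$ about a vertex $w$ of $H$. The subgraph induced by $B_r$ has at most four edges outside a breadth-first search tree rooted at $w$. Indeed, five such edges, together with the tree paths from their ends to $w$, would form an obstruction with at most $L$ edges, by Lemma~\ref{lem:obs}(b). For $i<r$, \eqref{eq:meet} now gives $\frac32|B_i|<|B_{i+1}|+3$, that is,
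\[
|B_{i+1}|-6>\tfrac32\bigl(|B_i|-6\bigr).
\]
Moreover, $|B_6|\ge7$. Otherwise $B_6$ would be a whole component of $H$, with at most $9$ edges. By \eqref{eq:meet}, it would have minimum degree at least $2$ and average degree more than $3$, so it would be an obstruction by Lemma~\ref{lem:obs}(c). We conclude that $|B_r|\ge(3/2)^{r-6}$.

\textit{Removing short cycles.} Take a maximal family of edge-disjoint cycles of length at most $2r$ in $H$, and choose a vertex on each. The balls of radius $r$ about these vertices are disjoint, since otherwise there would be an obstruction with at most $6r$ edges. So the cycles have at most $2r\cdot2n(2/3)^{r-6}\le\eps n/4$ edges in total. Delete these edges, and call the result $G'$.

The graph $G'$ has at most $2n$ vertices, at most $3n$ edges, maximum degree at most $\Delta$, surplus at least $\eps n/4$, and no cycle of length at most $2r$.

\textit{The percolation estimate.} Write $\beta$ and $u$ for $\beta(G'_v)$ and $u(G'_v)$. By Lemmas \ref{lem:site} and~\ref{lem:rank}, $\Exp\beta\ge c_1\eps^3n$ for a constant $0<c_1\le1$. The squares of the degrees sum to at most $6\Delta n$. Taking $\lambda:=2c_1\eps^3/(3\Delta)\le1$ in \eqref{eq:mcd}, we obtain
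\[
\Exp4^{-\beta}\le\Exp e^{-\lambda\beta}\le\exp\bigl(-c_1^2\eps^6n/(3\Delta)\bigr)\le\exp(-c_2\eps^7n)
\]
for a constant $c_2>0$. Lemma~\ref{lem:uni} with $K:=\lceil\eps^{-8}\rceil$ gives $\Exp16^u\le\exp(O(\eps^8)n)$.

In a pseudoforest, $2^u=4^u2^{-\beta}$. Theorem~\ref{thm:perc} and the Cauchy--Schwarz inequality now yield, for small $\eps$,
\[
p(G,v)\le p(G',v)\le\Exp\bigl(4^u2^{-\beta}\bigr)\le\bigl(\Exp16^u\cdot\Exp4^{-\beta}\bigr)^{1/2}\le\exp(-c_2\eps^7n/4).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}\textnormal{(b)} and Corollary~\ref{cor:uniform}}\label{sec:b}

Adapting the term of \cite{CR}, we define an \textit{$\ell$-bicycle} in a graph to be a path $w_1,\dots,w_\ell$ with $\ell\ge2$, together with two further edges, which join $w_1$ and $w_\ell$, respectively, to vertices of the path.

A graph which is not a pseudoforest contains either three internally disjoint paths with the same ends, or two cycles sharing exactly one vertex, or two disjoint cycles joined by a path. Each of these is a bicycle. Every vertex of a bicycle has degree at least $2$ in it. So, by \eqref{eq:A2}, a given $\ell$-bicycle of $G$ is open with probability at most $\rho^{-\ell}$. If $G$ contains $N_\ell(G)$ of them, Theorem~\ref{thm:perc} gives
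\begin{equation}\label{eq:bic}
1-p(G,v)\le\sum_\ell N_\ell(G)\,\rho^{-\ell}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $\eps n\ge8$, since otherwise the claim is trivial for $C\ge8$. Let
\[
n':=2\lfloor n/2\rfloor,\qquad d:=\lceil\rho\rceil+1,\qquad \zeta:=\Bigl(1-\frac\eps5\Bigr)\frac{\rho}{d-1}<1.
\]
Take the union of $d$ independent, uniformly random perfect matchings on $n'$ of the vertices. Form $G$ by keeping each edge independently with probability $\zeta$. The number of edges is binomial with mean
\[
(1-\eps/5)\kappa'n'\ge(\kappa'-\eps/2)n-5/2\ge m+1,
\]
so it is at least $m$ with probability at least $1/2$.

List the $\ell+1$ edges of an $\ell$-bicycle in order: the extra edge at $w_1$, the path, and the extra edge at $w_\ell$. Consecutive edges belong to different matchings. So there are at most $n'd(d-1)^\ell$ choices for $w_1$ and the sequence of matchings.

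Given such a choice, expose the path edge by edge. Each extra edge, when exposed in turn, ends at a uniformly random vertex among those still available in its matching. These include all $n'-\ell$ vertices off the path, so it ends on the path with probability at most $\ell/n'$. By \eqref{eq:bic},
\[
\Exp\bigl(1-p(G,v)\bigr)\le\sum_\ell n'd(d-1)^\ell\Bigl(\frac{\ell}{n'}\Bigr)^2\Bigl(\frac\zeta\rho\Bigr)^\ell
=\frac d{n'}\sum_\ell\ell^2\Bigl(1-\frac\eps5\Bigr)^\ell=O\Bigl(\frac1{\eps^3n}\Bigr).
\]
By Markov's inequality, $1-p(G,v)$ is at most three times this bound with probability at least $2/3$. Hence some outcome has this property and at least $m$ edges. Delete edges from it until exactly $m$ remain.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Let $G$ have $m=\lfloor cn\rfloor$ independent, uniformly random edges. Note that $2-2/v=\rho/2$.

We have $\Exp N_\ell(G)\le\ell^2n^\ell\bigl(m/\binom n2\bigr)^{\ell+1}$. If $c<\rho/2$, the expectation of the right hand side of \eqref{eq:bic} is therefore $O(1/n)$.

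Let $c>\rho/2$, and keep each vertex independently with probability $1/\rho$. A.a.s., the induced subgraph has $(1/\rho+o(1))n$ vertices and $(c/\rho^2+o(1))n$ edges. Given the vertex set and the number of edges, these edges are independent and uniform. Since $c/\rho>1/2$, this random graph is supercritical, and its cycle rank is a.a.s.\ at least $2\delta n$ for some $\delta=\delta(c,v)>0$, by Erd\H{o}s and R\'enyi \cite{ER}. Hence a.a.s.\ $x_G(1/\rho)\ge\delta n$.

By Chebyshev's inequality, a.a.s.\ $\sum_jd_j^2=O(n)$. Also, the expected number of cycles of each fixed length is bounded, so a.a.s.\ $G$ has only $o(n)$ vertex-disjoint cycles.

Fix a graph $G$ with these three properties. Whenever $G_v$ is a pseudoforest, we have $\beta(G_v)=u(G_v)=o(n)$. Theorem~\ref{thm:perc}, Lemma~\ref{lem:site} and \eqref{eq:mcd} give
\[
p(G,v)\le2^{o(n)}\Prb[\beta(G_v)\le\delta n/2]\le e^{-\Omega(n)}.\qedhere
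\]
\end{proof}

\section{Conclusion and Outlook}

For $v\in\{2,4,\infty\}$, the best placement of the variables gains exactly half a clause per variable over the uniformly random one. For no $v$ does it gain more. Our construction meets the upper bound when $2\kappa$ is an integer, so that a regular graph can have the critical degree.

\begin{question*}
For $v\notin\{2,4,\infty\}$, where in the interval $[\kappa',\kappa]$ does the extremal ratio lie?
\end{question*}

Theorem~\ref{thm:main} allows $\eps$ to depend on $n$. For $V=[0,1]$, it places the transition between $5n/2-\omega n^{2/3}$ and $5n/2+\omega n^{1-1/C}$ clauses, for any $\omega=\omega(n)\to\infty$. We have not tried to optimize $C$. The cubic bound in Lemma~\ref{lem:rank} suggests that $n^{2/3}$ is the right order on both sides.

\begin{conjecture*}
The bound in Theorem~\ref{thm:main}(a) can be improved to $\exp(-c\,\eps^3n)$, for an absolute constant $c>0$.
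\end{conjecture*}

Finally, one can ask for the extremal ratio for $k$-rSAT on arbitrary $k$-uniform hypergraphs. For $k\ge3$ we lose closure under majority, and with it Lemma~\ref{lem:euler}, so our upper bound does not carry over.

\end{document}
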